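# Counting Symmetrically Fair Allocations of Indivisible Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of indivisible goods is symmetrically envy free up to $c$ goods, or symEF$c$, if every agent would accept every bundle once $c$ goods may be removed from any bundle they envy. Johnston and Kazachkov showed that two agents with additive valuations always have a symEF1 partition. They conjectured that, with more distinct goods than agents, a symEF1 partition is never unique. We determine how the worst-case number of symmetrically fair partitions grows with the number $m$ of goods.

For two agents with monotone valuations and two bundles, at least a $1/(8m)$ fraction of all partitions is symEF1, which is optimal up to a constant factor. For $n\ge3$ agents and $n$ bundles, a symEF1 partition can be unique however large $m$ is. Nevertheless, for $n$ agents with additive valuations and any number $k$ of bundles, at least a $((nk)^{O(1)}m)^{-n(k-1)/2}$ fraction of all partitions is symEF$c$ with $c=O(\sqrt n)$. Both the order of $c$ and the exponent of $m$ are optimal. When $k$ is a prime power, the same exponent holds for monotone valuations with $c=O(\sqrt{nk\log(nk)})$. The proofs rest on a curvature estimate for multilinear extensions, which also yields a counting form of the Borsuk–Ulam theorem.

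## 1 Introduction & Preliminaries

Suppose a food bank fills crates before it knows who will collect which one. It wants every crate to look fair to every recipient. It also has concerns that the valuations do not record, such as weight and shelf life. A theorem promising one fair packing leaves no room for these concerns. If fair packings make up a noticeable share of all packings, then the food bank can choose among them, and it can find them by packing at random and checking the result.

Johnston and Kazachkov [11] studied partitions that are envy free up to one good (EF1) under every assignment of the bundles, and asked how many there must be. Their lower bound depends on the components of an auxiliary graph and can equal one for arbitrarily many items. They proved that two additive agents with four distinct items have at least two such partitions. They also conjectured that an instance with $n$ agents and $m>n$ distinct items never has exactly one.

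We show that the worst-case number for two agents is of order $2^m/m$. This is an instance of a more general rule. Making $k$ bundles equally valuable to $n$ agents requires $n(k-1)$ equations, and each equation costs a factor of about $\sqrt m$ in the number of approximate solutions.

### 1.1 Contributions

Let $\pi_c$ be the fraction of the partitions of $m$ items into $k$ bundles that are symEF$c$ for $n$ given agents. Our main results are the following lower bounds, in which $C$ is a universal constant.

- **Two agents (Theorem 11).** For $n=k=2$ and monotone valuations, $\pi_1\ge 1/(8m)$.
- **Additive valuations (Theorem 14).** For all $n$, $k$, $m$ and $c\ge C\sqrt n$,
$$\pi_c\ge\big((nk)^Cm\big)^{-n(k-1)/2}.$$
- **Monotone valuations (Theorem 15).** If $k$ is a prime power and $m\ge d=n(k-1)$, then for $c=2\lceil\sqrt{d\ln(9nk)}\rceil$,
$$\pi_c\ge\big(d/(k^4m)\big)^{d/2}.$$

Section 2 shows that the exponent of $m$ is optimal in all three results. Section 3 gives instances with a unique symEF1 partition for every $m>n=k\ge3$. Together with the two-agent analysis, this settles the conjecture of [11]: it holds exactly when $n=2$ and $m\ge4$ (Corollary 12).

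Section 4 develops the tools, and Section 5 proves the lower bounds. In Section 6, the same tools determine the constant in Beck's reverse Littlewood–Offord theorem up to a factor exponential in the dimension. Section 7 states open problems.

### 1.2 Notation

There are $n\ge1$ agents, $m\ge1$ items and $k\ge2$ bundles. The setting of [11] is $k=n$ with additive valuations. A valuation $v_i:2^{[m]}\to\mathbb R$ is *monotone* if $v_i(A)\le v_i(A')$ whenever $A\subseteq A'$. It is *additive* if $v_i(A)$ is a sum of nonnegative item values.

A *partition* is a vector $x\in[k]^m$, with possibly empty bundles $A_j=\{g:x_g=j\}$. We write $\mu$ for the uniform distribution on $[k]^m$. Two partitions are *distinct* if they differ by more than a relabeling of the bundles. As in [11], the items of an additive instance are *distinct* if their vectors of values are nonzero and pairwise different. Euclidean norms are written $|\cdot|$.

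**Definition 1.** A partition is *symEF$c$* if, for every agent $i$ and all $j,\ell\in[k]$, some $D\subseteq A_\ell$ with at most $c$ items satisfies $v_i(A_j)\ge v_i(A_\ell\setminus D)$.

### 1.3 Related Literature

Manurangsi and Suksompong [16] call a symEF$c$ partition a consensus $1/k$-division up to $c$ goods. They prove existence with $c=O(\sqrt n)$ for additive valuations. Manurangsi and Meka [15] show that this order is necessary for every $k$. For two agents and two bundles, existence with $c=1$ extends to responsive valuations [13], and for monotone valuations it follows from the doubly EF1 allocations of Bu et al. [3]. Dupré la Tour and Fujii [5] and Hollender et al. [9] treat many nonadditive agents by combining a topological theorem with random rounding.

These are existence results. The closest counting result in fair division is due to Suksompong [21], who found the exact minimum number of ordinary EF1 allocations for two monotone agents. It has order $2^m/\sqrt m$. Neoh and Teh [19] count allocations that are envy free up to any good. The difficulty in the symmetric problem is that each agent may approve only a vanishing fraction of the partitions, and we need these sets to have a large intersection.

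The closest result outside fair division is Beck's theorem [2]. It says that a random signed sum of $m$ vectors in the unit ball of $\mathbb R^d$ has norm at most $\sqrt d$ with probability at least $c_dm^{-d/2}$. This is our exponent for $k=2$. However, Beck's theorem concerns linear functions, and its error is not measured by goods in the envied bundle.

Theorem 9 is in the spirit of Harper's vertex-isoperimetric inequality [7] and Gromov's waist inequality [6]. Our potential function was suggested by Eldan's stochastic localization, as used by Klartag [12]. Deducing connectivity from a bound on Morse indices is the method of Andreotti and Frankel [1].

## 2 Special Cases: Upper Bounds from Binary Valuations

We begin with instances in which fair partitions can be counted directly.

**Example 2.** Let $n=k=2$, and divide $m=3t$ items into three blocks of size $t$. Agent 1 values each item of blocks 1 and 3 at one. Agent 2 does the same for blocks 2 and 3, and all other values are zero. A symEF1 partition must halve each agent's $2t$ items exactly, so
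$$\pi_1=2^{-m}\sum_{j=0}^t\binom tj^3=(1+o(1))\frac{2\sqrt3}{\pi m}.$$
Adding one or two worthless items covers all $m$. This adapts the three-direction configuration of Hollom, Portier and Souza, and the estimate is [10, Proposition 2.3].

**Proposition 3.** For all $c$, $k$ and $m\ge n$, some additive instance has
$$\pi_c\le\big(32(2c+1)^2nk/m\big)^{n(k-1)/2}.$$

*Proof.* Give the agents disjoint blocks of $t=\lfloor m/n\rfloor\ge m/(2n)$ items. Each agent values their own block's items at one and all others at zero.

The numbers of items of one block in the $k$ bundles are distributed as independent Poisson variables of mean $t/k$, conditioned to sum to $t$. Each Poisson atom has probability at most $\sqrt{k/t}$, and the conditioning event has probability at least $1/(e\sqrt t)$. Each vector of counts therefore has probability at most
$$e\sqrt k\,(k/t)^{(k-1)/2}\le(16k/t)^{(k-1)/2}.$$
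In a symEF$c$ partition the counts differ by at most $c$, which leaves at most $(2c+1)^{k-1}$ vectors. The $n$ blocks are independent. ∎

## 3 Uniqueness Is Possible for Three or More Agents

With more than two agents, one symEF1 partition does not imply a second.

**Proposition 4.** For all $m>n=k\ge3$, some additive instance with distinct items has exactly one symEF1 partition, up to relabeling the bundles.

*Proof.* Call items $1,\dots,n+1$ large and the others small.

- Agent 1 values large item $g$ at $g$, and small items at zero.
- Agent 2 values item 2 at 1, the other large items at 2, and small items at zero.
- The remaining agents give the small items distinct positive values with total $\sigma\le1$, where $\sigma=0$ if there are none. They value item 3 at $2-\sigma$ and the other large items at 2.

Consider a symEF1 partition. Some bundle has two large items, so agent 1 requires a large item in every bundle. Hence one bundle has a pair of large items and every other bundle has one.

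The pair contains item 1. Otherwise agent 1 values the pair's bundle at 2 or more after any one removal, and values the bundle of item 1 at 1. The same argument for agent 2 puts item 2 in the pair. Agent 3 now values the pair's bundle at 2 or more after any one removal, so the bundle of item 3 must contain every small item.

This determines the partition. It is symEF1, because each agent values every bundle at 2 or more, and at 2 or less after removing its best item. ∎

## 4 Rounding Fractional Partitions

Let $P$ be the product of $m$ probability simplices on $[k]$. A point $p\in P$ assigns a probability vector $p_g$ to each item. The vertices of $P$ are the partitions. We write $P^{(d)}$ for the union of the faces of dimension at most $d$. A point of $P^{(d)}$ splits at most $d$ items.

Let $\mu_p(x)=\prod_gp_{g,x_g}$ be the distribution obtained by rounding the items independently. For a weight function $w\ge0$ on $[k]^m$, define
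$$G(p)=\sum_xw(x)\mu_p(x),\qquad s(p)=\frac1\kappa\sum_g\big(1-|p_g|^2\big),\qquad\kappa=1-\frac1k .$$
The *spread* $s$ is zero at the vertices and equals $m$ at the center of $P$.

If $w$ is the indicator of the fair partitions, then the value of $G$ at the center is the fraction we want to bound. We will move from the center to a point of spread at most $2d$ while respecting $d$ equations, and $G$ will grow by a factor of at most $(m/d)^{d/2}$.

### 4.1 Directions of Negative Curvature

Let $T_p$ be the tangent space of the smallest face containing $p$. It consists of the arrays $u$ with $\sum_ju_{gj}=0$ for each $g$ and with $u_{gj}=0$ whenever $p_{gj}=0$.

**Lemma 5.** Let $w>0$, $\lambda>0$ and $p\in P$. The Hessian of $\log G+\lambda s$ at $p$, restricted to $T_p$, has at least $2\lambda s(p)/(1+2\lambda)$ negative eigenvalues.

*Proof.* Let $\nu(x)=w(x)\mu_p(x)/G(p)$ and $q_{gj}=\nu(x_g=j)$. Sums over bundles range over the support of $p_g$. For $u\in T_p$, put $\xi_g=u_{g,x_g}/p_{g,x_g}$. Then
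$$G(p+tu)=G(p)\,\mathbb E_\nu\prod_g(1+t\xi_g).$$
With $\alpha=2\lambda/\kappa$, the Hessian is therefore the quadratic form
$$Q(u)=\operatorname{Var}_\nu\Big(\sum_g\xi_g\Big)-\sum_gN_g(u_g),\qquad N_g(u_g)=\sum_j\Big(\frac{q_{gj}}{p_{gj}^2}+\alpha\Big)u_{gj}^2 .$$

Use the positive definite form $\sum_gN_g$ as the inner product. The variance is nonnegative, so every eigenvalue of $Q$ is at least $-1$. The number of negative eigenvalues is thus at least $-\operatorname{tr}Q$.

On vectors supported on item $g$, we have $-Q(u)=(\mathbb E_\nu\xi_g)^2+\alpha|u_g|^2$. Let $\tau_g$ be the trace of this form relative to $N_g$, so that $-\operatorname{tr}Q=\sum_g\tau_g$. Fix $g$, drop it from the notation, and put $h=1-|p|^2$. It suffices to prove
$$\tau\ge\frac{\alpha h}{1+\alpha\kappa}.\tag{1}$$

We may assume $h>0$. The trace of the square of a linear functional is its squared dual norm. Hence $\tau=X+\alpha Y$, where $X$ is the squared dual norm of $f(u)=\sum_jq_ju_j/p_j$, and $Y$ is the sum of the squared dual norms of the coordinates $u\mapsto u_j$.

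We test these functionals on the tangent vectors $u^j=p_j(e_j-p)$. They are the columns of the positive semidefinite matrix $\operatorname{diag}(p)-pp^\top$. This matrix has trace $h$, so its squared Frobenius norm is at most $h^2$. With $\beta=\sum_\ell q_\ell p_\ell-|p|^2$, we get
$$S:=\sum_jN(u^j)=\sum_\ell(q_\ell+\alpha p_\ell^2)\,|e_\ell-p|^2\le h-2\beta+\alpha h^2.\tag{2}$$
By Cauchy–Schwarz, $h=\sum_ju^j_j\le\sqrt{YS}$.

Next consider the tangent vector $u^0$ with entries
$$u^0_\ell=p_\ell(p_\ell-|p|^2)=\langle u^\ell,\;p-\mathbf 1/k\rangle .$$
It satisfies $f(u^0)=\beta$. Since $|p-\mathbf 1/k|^2=\kappa-h$, it also satisfies $N(u^0)\le(\kappa-h)S$. Therefore
$$2|\beta|\le2\sqrt{X(\kappa-h)S}\le\frac{XS}{\alpha h}+\alpha h(\kappa-h).$$
Substituting into (2) gives $S\le h(1+\alpha\kappa)+XS/(\alpha h)$. Multiplying by $\alpha h/S$ gives
$$\alpha h\le(1+\alpha\kappa)\frac{\alpha h^2}{S}+X\le(1+\alpha\kappa)(\alpha Y+X),$$
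which is (1). ∎

We use the lemma in the following form. Suppose that $\psi$ is smooth and that, at $s=s(p)$,
$$s>d,\qquad\psi'(s)>\frac d{2(s-d)},\qquad\psi''(s)\le0.\tag{3}$$
Taking $\lambda=\psi'(s)$ shows that the Hessian of $\log G+\psi\circ s$ has at least $d+1$ negative eigenvalues on $T_p$.

### 4.2 Rounding Under Linear Equations

**Lemma 6.** Let $w\ge0$, and let $p^0\in P$ satisfy a system of $d\ge1$ affine equations. Then some $p\in P$ satisfies the same system and has
$$s(p)\le2d,\qquad G(p)\le\max\{1,s(p^0)/d\}^{d/2}\,G(p^0).$$

*Proof.* By compactness we may assume $w>0$. If $s_0=s(p^0)\le2d$, take $p=p^0$. Otherwise, choose $a>d/2$ with $((s_0-d)/d)^a\le(s_0/d)^{d/2}$. Let $p$ minimize $H=\log G+a\log(s-d)$ over the solutions in $P$ with $s\ge2d$.

If $s(p)>2d$, then (3) gives a $(d+1)$-dimensional subspace of $T_p$ on which the Hessian of $H$ is negative definite. Some nonzero direction in it preserves all $d$ equations. Small steps both ways along this direction are feasible, which contradicts minimality. Hence $s(p)=2d$, and $H(p)\le H(p^0)$ gives the claim. ∎

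### 4.3 Rounding Under Symmetric Equations

For nonlinear equations, we move an entire $d$-dimensional family of points and then use symmetry to find a solution in the family.

In this subsection $k$ is a prime power. Identify $[k]$ with the additive group $\Gamma$ of the field of order $k$, which acts on $P$ by translating the bundle labels. Let $V$ be a real representation of $\Gamma$ of dimension $d\ge1$ with no nonzero fixed vector. For $k=2$, we may view $P$ as $[-1,1]^m$, and equivariant maps $P\to V$ are the odd maps to $\mathbb R^d$.

Let $K$ be the join of $d+1$ copies of $\Gamma$. It is a $d$-dimensional, $(d-1)$-connected simplicial complex on which $\Gamma$ acts freely. Volovikov's extension of the Borsuk–Ulam theorem [22] states that every continuous equivariant map $K\to V$ has a zero.

**Definition 7.** A $\Gamma$-invariant set $B\subseteq[k]^m$ is *$d$-blocking* if, for some such $V$, there is a continuous equivariant map $F:P^{(d)}\to V$ with the following property: every face of dimension at most $d$ that contains a zero of $F$ has a vertex in $B$.

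A *mode* of $p$ is a partition that maximizes $\mu_p$.

**Lemma 8.** If $B$ is $d$-blocking and $f:K\to P$ is continuous and equivariant, then some point of $f(K)$ has a mode in $B$.

*Proof.* The modes of $p$ are the vertices of a face $\Phi(p)$, and $\Phi(p')\subseteq\Phi(p)$ for all $p'$ near $p$. By the Lebesgue number lemma, after enough barycentric subdivisions each simplex of $K$ has an associated point $y^*\in K$ with $\Phi(f(y))\subseteq\Phi(f(y^*))$ for all $y$ in the simplex.

We define an equivariant map $\sigma:K\to P^{(d)}$ one orbit of simplices at a time. Send each vertex $y$ to a mode of $f(y)$. In order of increasing dimension, extend over each simplex into the $d$-skeleton of the smallest face containing the images of its vertices. This is possible because the $d$-skeleton of a convex polytope is $(d-1)$-connected.

The map $F\circ\sigma$ has a zero. So $F$ vanishes somewhere on a face of dimension at most $d$ inside some $\Phi(f(y^*))$, and that face has a vertex in $B$. ∎

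**Theorem 9.** If $k$ is a prime power, $1\le d\le m$, and $B\subseteq[k]^m$ is $d$-blocking, then
$$\mu(B)\ge\delta:=\Big(\frac d{k^4m}\Big)^{d/2}.$$

*Proof.* Applying Lemma 8 to the constant map at the center shows that $B$ is nonempty. If $m\le2d$, then $\mu(B)\ge k^{-2d}\ge\delta$.

Now let $m>2d$ and suppose $\mu(B)<\delta$. Take $w=\mathbf 1_B+\varepsilon$, where $\varepsilon>0$ and $\mu(B)+\varepsilon<\delta$. We will construct a map that contradicts Lemma 8.

*The potential.* To avoid boundaries, we work on the closed manifold $M=(S^{k-1})^m$, which maps equivariantly onto $P$ by $p_{gj}=z_{gj}^2$. Regard $G$ and $s$ as smooth functions on $M$. By Sard's theorem, choose a regular value $s_1\in(d,2d)$ of $s$, close enough to $2d$ that for some $\eta>0$,
$$\frac d2\log\frac{m-d}{s_1-d}+2\eta<\frac d2\log\frac md .$$
For a parameter $\Lambda>0$, define $\psi$ on $[s_1,\infty)$ by
$$\psi'(t)=\frac d{2(t-d)}+\Lambda e^{-\Lambda(t-s_1)/\eta}.$$
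Extend $\psi$ to a smooth nondecreasing function on $\mathbb R$ with $\psi(s_1)-\psi(0)\le\eta$. Then (3) holds for $s\ge s_1$, and
$$\psi(m)-\psi(0)<\frac d2\log\frac md.\tag{4}$$

Put $H=\log G+\psi\circ s$. The gradient of $s$ does not vanish on the compact set $\{s=s_1\}$. We can therefore fix $\Lambda$ so large that
$$\langle\nabla H,\nabla s\rangle>0\quad\text{on }\{s=s_1\}.\tag{5}$$

Let $z^0\in M$ have all coordinates equal to $k^{-1/2}$. It is fixed by $\Gamma$, and $G(z^0)=\mu(B)+\varepsilon$. Choose a regular value $b$ of $H$ with $H(z^0)<b<\log\delta+\psi(m)$. Define the invariant open sets
$$U=\{H<b\},\qquad W=\{H<b,\ s<s_1\}.$$

*No point of $W$ has a mode in $B$.* On $W$, inequality (4) gives $G<\delta(m/d)^{d/2}=k^{-2d}$. On the other hand, concavity of the logarithm gives $1-h\ge k^{-h/\kappa}$ for $0\le h\le\kappa$. So any mode $x$ of a point of $W$ satisfies
$$\mu_p(x)=\prod_g\max_jp_{gj}\ge\prod_g|p_g|^2\ge k^{-s}>k^{-2d}.$$
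Since $w\ge1$ on $B$, it follows that $x\notin B$.

*Discs of dimension at most $d$ can be pushed into $W$.* Let $z$ be a critical point of $H$ with $s(z)>s_1$. The points of $M$ with the same signs and zero coordinates as $z$ form a submanifold, which maps diffeomorphically onto the relative interior of a face of $P$. Hessians at critical points are preserved by diffeomorphisms. By (3), the Hessian of $H$ at $z$ has at least $d+1$ negative eigenvalues.

By (5) and the choice of $b$, the critical points in $\{H\le b,\ s\ge s_1\}$ form a compact subset of $\{H<b,\ s>s_1\}$. Perturb $H$ in a small neighborhood of this subset so that all critical points there are nondegenerate [18, §2]. If the perturbation is small enough in $C^2$, it preserves $U$, $W$, inequality (5) and the bound on negative eigenvalues. It need not be invariant. There are now finitely many such critical points. Their stable manifolds under the negative gradient flow have codimension at least $d+1$.

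Consider a map $(D^j,\partial D^j)\to(U,W)$ with $j\le d$. By transversality, after a small perturbation it is smooth and misses these stable manifolds. The flow preserves $U$, and by (5) it preserves $W$. A trajectory in $U$ that never enters $W$ must converge to one of the critical points above. Hence every point of the disc enters $W$. By compactness, the whole disc lies in $W$ after a finite time. The pair $(U,W)$ is therefore $d$-connected.

*Conclusion.* Start with the constant map $K\to\{z^0\}\subseteq U$. The compression lemma [8, Lemma 4.6] deforms it into $W$ one simplex at a time. Since $\Gamma$ acts freely on $K$ and preserves $U$ and $W$, we can choose the deformation on one simplex of each orbit and transport it to the others. This gives an equivariant map $K\to W$. Its projection to $P$ has no mode in $B$, contrary to Lemma 8. ∎

## 5 Abundance of Symmetrically Fair Allocations

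### 5.1 Two Agents

Theorem 9 applies once we show that the symEF1 partitions are blocking. This is a local statement about squares of the cube, and its case analysis is in Appendix A.

**Lemma 10.** For $n=k=2$, $m\ge3$ and monotone valuations, the set of symEF1 partitions is $2$-blocking.

**Theorem 11.** For two agents with monotone valuations and two bundles, $\pi_1\ge1/(8m)$. In particular, there are at least $2^{m-4}/m$ distinct symEF1 partitions. If $m\ge4$, there are also at least two.

*Proof.* For $m\le2$, every partition with at most one item per bundle is symEF1, so $\pi_1\ge1/2$. For $m\ge3$, apply Theorem 9 with $d=k=2$.

Now let $m\ge4$, identify $P$ with $[-1,1]^m$, and suppose that $x$ and $-x$ are the only symEF1 vertices. The hyperplane $\{t:\langle x,t\rangle=0\}$ has dimension at least three. Here $K$ is the antipodal 2-sphere, so there is a continuous odd map from $K$ to the nonzero points of $P$ in this hyperplane. At each such point $t$, some product $x_gt_g$ is positive and another is negative. Neither $x$ nor $-x$ is then a mode of $t$, which contradicts Lemma 8. ∎

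Example 2 shows that the bound on $\pi_1$ is asymptotically within a factor of nine of the optimum. Testing a partition takes $O(m)$ value queries. Repeated sampling therefore returns an exactly uniform symEF1 partition after $O(m^2)$ queries in expectation.

**Corollary 12.** Let $m>n=k\ge2$. The statement "every additive instance with distinct items that has a symEF1 partition has two distinct ones" holds if and only if $n=2$ and $m\ge4$.

*Proof.* Combine Theorem 11 and Proposition 4. For the remaining case $(n,m)=(2,3)$, Johnston and Kazachkov [11] already give an instance with a unique symEF1 partition. ∎

### 5.2 Any Number of Agents with Additive Valuations

We use the following form of Spencer's theorem [20, 14]. There is a universal constant $C_0$ such that, for every matrix $E\in[-1,1]^{r\times N}$ and every $p\in[0,1]^N$, some $x\in\{0,1\}^N$ agrees with $p$ on its integral coordinates and has $\|E(x-p)\|_\infty\le C_0\sqrt r$.

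The next lemma balances $2n$ vectors in one biased split, while paying the factor $\sqrt m$ for only $n$ of them.

**Lemma 13.** There is a universal constant $C_1$ with the following property. Let $S$ be a set of at most $m$ items, and let $a_1,\dots,a_n,b_1,\dots,b_n\in[0,1]^S$. Suppose each $b_i$ has at most $L$ nonzero entries, where $L\ge2$. Let $x\in\{0,1\}^S$ have independent coordinates of mean $\theta$. With probability at least $(nL)^{-C_1n}m^{-n/2}$, each of these $2n$ vectors $r$ satisfies
$$|\langle r,x-\theta\mathbf 1\rangle|\le C_1\sqrt n .$$

*Proof.* Take two bundles, so that $P=[0,1]^S$ and $s(p)=4\sum_gp_g(1-p_g)$. Let $w$ be the indicator of the desired event. We must bound $G(\theta\mathbf 1)$ from below.

First hold the at most $nL$ coordinates in the supports of the $b_i$ at $\theta$. As a function of the other coordinates, $G$ is still the multilinear extension of a nonnegative weight. Apply Lemma 6 to those coordinates, preserving the inner products with the $n$ vectors $a_i$. This gives a point $p^1$ with
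$$s(p^1)\le2n+nL,\qquad G(p^1)\le m^{n/2}G(\theta\mathbf 1).$$
Apply Lemma 6 again, now to all coordinates and all $2n$ vectors. This gives a point $p^2$ with the same $2n$ inner products as $\theta\mathbf 1$ and with
$$s(p^2)\le4n,\qquad G(p^2)\le L^nm^{n/2}G(\theta\mathbf 1).\tag{6}$$

Let $\varphi(p)=\sum_g\min\{p_g,1-p_g\}$, so that $\varphi(p^2)\le2n$. Round each coordinate of $p^2$, independently and without bias, to an adjacent multiple of $1/n$. Call the result $p^3$. By multilinearity, $G(p^2)=\mathbb E\,G(p^3)$.

Each of the $2n$ inner products with $p^3$ has variance at most $\varphi(p^2)/n\le2$. By concavity, $\mathbb E\,\varphi(p^3)\le2n$. Markov's inequality shows that, with probability at least $1/2$, every inner product changes by at most $4\sqrt n$ and $\varphi(p^3)\le8n$.

Fix such a $p^3$. Apply Spencer's theorem to the $2n$ vectors and one more, equal to $1$ where $p^3_g\le1/2$ and to $-1$ elsewhere. The resulting vertex $x$ has $w(x)=1$ if $C_1\ge4+C_0\sqrt3$.

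The extra vector ensures that at most $8n+C_0\sqrt{3n}$ coordinates take their less likely value, where the value 1 counts as less likely in a tie. Each of these values has probability at least $1/n$. The other coordinates together contribute at least $4^{-\varphi(p^3)}\ge4^{-8n}$, since $1-t\ge4^{-t}$ on $[0,1/2]$. Thus $G(p^3)\ge\mu_{p^3}(x)\ge(2n)^{-O(n)}$. It follows that $G(p^2)\ge(2n)^{-O(n)}$, and (6) completes the proof. ∎

We combine the lemma with the recursive splitting of Doerr and Srivastav [4] and the treatment of large items in [16].

**Theorem 14.** There is a universal constant $C$ such that, for all $n$, $k$, $m$, all additive valuations and all integers $c\ge C\sqrt n$,
$$\pi_c\ge\big((nk)^Cm\big)^{-n(k-1)/2}.$$

*Proof.* Put $T=\lceil3C_1\sqrt n\rceil$ and $L=3Tk$. Let $R_i$ consist of agent $i$'s $\min\{L,m\}$ most valuable items, and let $\rho_i$ be the least value among them. Let $b_i$ be the indicator of $R_i$. Let $a_i$ be zero on $R_i$ and equal to the item values divided by $\rho_i$ elsewhere, with $a_i=0$ if $\rho_i=0$.

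Generate a uniform partition recursively. A set $S$ meant for $t\ge2$ bundles is split into parts meant for $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$ bundles. Each item enters the first part independently with probability $\lfloor t/2\rfloor/t$.

There are $k-1$ splits, and Lemma 13 applies to each one conditionally on the earlier ones. Since $nL\le(nk)^{O(1)}$, all of them satisfy its conclusion with at least the probability claimed. Assume that they do.

For one of the $2n$ vectors $r$, write $r(S)=\sum_{g\in S}r_g$. If $S'$ is a part of $S$ meant for $t'$ bundles, then
$$|r(S')/t'-r(S)/t|\le C_1\sqrt n/t'.$$
Since $t\ge3t'/2$, summing along the recursion gives $|r(A_j)-r([m])/k|\le T$ for every bundle $A_j$.

If $m\le L$, then every bundle has at most $4T$ items, so the partition is symEF$(4T)$. Otherwise every bundle contains between $2T$ and $4T$ items of $R_i$, and
$$v_i(A_j)\ge2T\rho_i+v_i(A_j\setminus R_i)\ge v_i(A_\ell\setminus R_i)$$
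for all $i,j,\ell$. The partition is again symEF$(4T)$. ∎

By [15, Corollary 3.3] and [16, Theorem 3.1], some additive instance has $\pi_c=0$ whenever $c<\sqrt{n-1}/16$. The order of $c$ in Theorem 14 is therefore optimal. For fixed $n$, $k$ and $c\ge C\sqrt n$, Proposition 3 shows that the worst-case number of symEF$c$ partitions is $\Theta(k^m/m^{n(k-1)/2})$.

### 5.3 Any Number of Agents with Monotone Valuations

As in [5, 9], we equalize a continuous statistic of the bundles and then round at random. Theorem 9 turns this existence argument into a count.

**Theorem 15.** Let $k$ be a prime power, $m\ge d=n(k-1)$ and $r=\lceil\sqrt{d\ln(9nk)}\rceil$. For all monotone valuations,
$$\pi_{2r}\ge\big(d/(k^4m)\big)^{d/2}.$$

*Proof.* We show that the symEF$(2r)$ partitions are $d$-blocking. Replacing values by their ranks, we may assume that they are integers. Define the monotone function
$$\tilde v_i(A)=\min\{v_i(A\setminus D):D\text{ has at most }r\text{ items}\}.$$

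Let $Z$ be an independent centered Gaussian with positive variance and $\Pr(|Z|\ge1/2)\le1/4$. Let $t_{ij}(p)$ be the median of $\tilde v_i(A_j)+Z$ when the partition is drawn from $\mu_p$. The distribution function is strictly increasing and depends continuously on $p$, so $t_{ij}$ is continuous. The map
$$F_{ij}=t_{ij}-\frac1k\sum_\ell t_{i\ell}$$
is equivariant. It takes values in the $d$-dimensional space of $n\times k$ matrices with zero row sums, which has no nonzero fixed vector.

Suppose $F(p)=0$ with $p\in P^{(d)}$. Let $t_i$ be an integer nearest to agent $i$'s common median. Each of the $2nk$ events
$$\{\tilde v_i(A_j)\ge t_i\},\qquad\{\tilde v_i(A_j)\le t_i\}$$
has $\mu_p$-probability at least $1/4$.

At most $d$ items are random under $\mu_p$. Applying both tails of McDiarmid's inequality [17] to the Hamming distance from an event $\mathcal E$ gives
$$\Pr(\mathcal E)\cdot\Pr(\operatorname{dist}(x,\mathcal E)\ge r)\le e^{-r^2/d}.$$
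Since $8nk\,e^{-r^2/d}<1$, some $x$ in the support of $\mu_p$ lies within distance $r$ of each of the $2nk$ events.

Let $A_1,\dots,A_k$ be the bundles of $x$, and fix $i,j,\ell$. There are sets $S$ and $S'$, differing from $A_j$ and $A_\ell$ respectively in at most $r$ items, with $\tilde v_i(S)\ge t_i\ge\tilde v_i(S')$. Hence
$$v_i(A_j)\ge v_i(A_j\cap S)\ge\tilde v_i(S)\ge\tilde v_i(S')\ge\tilde v_i(A_\ell\cap S').$$
The last term is the value of $A_\ell$ after removing at most $2r$ items. So $x$ is symEF$(2r)$, and it is a vertex of every face containing $p$. Theorem 9 now applies. ∎

## 6 Relationship with the Reverse Littlewood–Offord Problem

Hollom, Portier and Souza [10] discuss the problem of finding the best constant $c_d$ in Beck's theorem. Theorem 9 determines it, for $m\ge d$, up to a factor exponential in $d$.

**Corollary 16.** Let $m\ge d$, and let $a_1,\dots,a_m\in\mathbb R^d$ have norm at most one. For independent uniform signs $x_g$,
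$$\Pr\Big(\Big|\sum_gx_ga_g\Big|\le\sqrt d\Big)\ge\Big(\frac d{16m}\Big)^{d/2}.$$

*Proof.* Let $F(t)=\sum_gt_ga_g$ on $[-1,1]^m$. If $F(t)=0$ on a face of dimension at most $d$, then independent rounding of $t$ gives
$$\mathbb E|F(x)|^2=\sum_g(1-t_g^2)|a_g|^2\le d.$$
So the set $\{x:|F(x)|\le\sqrt d\}$ is $d$-blocking. ∎

For a matching example, let $d$ divide $m$ and take $m/d$ copies of each standard basis vector. The ball of radius $\sqrt d$ contains $2^{O(d)}$ integer points, and each has probability at most $(d/m)^{d/2}$.

## 7 Conclusion

For two agents with monotone valuations, the worst-case number of symEF1 partitions is $\Theta(2^m/m)$. We have not determined the leading constant. Example 2 suggests the following.

**Conjecture 17.** For two agents with additive valuations and two bundles, the minimum of $\pi_1$ is $(1+o(1))\,2\sqrt3/(\pi m)$.

For monotone valuations, our proof needs $k$ to be a prime power, because it uses Volovikov's theorem. The additive result has no such restriction.

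**Conjecture 18.** For all $n$ and $k$, there are $c$ and $\gamma>0$ such that $\pi_c\ge\gamma\,m^{-n(k-1)/2}$ for all $m$ and all monotone valuations.

## A Proof of Lemma 10

Add $\varepsilon\sum_{g\in A}2^g$ to each $v_i(A)$. For small $\varepsilon>0$, this preserves monotonicity and all strict comparisons, and it removes all ties. It creates no new symEF1 partitions. Since an invariant superset of a blocking set is blocking, we may assume there are no ties.

Identify $P$ with $[-1,1]^m$, where $t_g=1$ places item $g$ in $A_1$. At each vertex and each edge midpoint $t$, define
$$F_i(t)=v_i(\{g:t_g=1\})-v_i(\{g:t_g=-1\}).$$
These values are nonzero, odd in $t$, and nondecreasing in the coordinatewise order. Extend $F=(F_1,F_2)$ linearly over each half-edge.

Say that a vertex $x$ *suits* agent $i$ if $F_i$ vanishes somewhere on a half-edge at $x$. If this half-edge has direction $g$ and $x_g=1$, then
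$$v_i(A_1)>v_i(A_2)>v_i(A_1\setminus\{g\}),$$
so agent $i$ accepts both bundles up to one good. The case $x_g=-1$ is symmetric. A vertex that suits both agents is therefore symEF1. In particular, an edge containing a zero of $F$ has a symEF1 endpoint.

Now take a square with no symEF1 vertex. We show that $F$ extends over it without a zero. This is immediate if some $F_i$ has constant sign on its boundary.

Otherwise, consider the two boundary paths from $(-,-)$ to $(+,+)$, the first through $(+,-)$ and the second through $(-,+)$. Along each path, each $F_i$ increases from negative to positive and has exactly one zero. Number the vertices of each path $0,1,2$. Let $\alpha_i$ and $\beta_i$ be the numbers of the vertices nearest to the zero of $F_i$ on the first and second path. No vertex suits both agents, so $\alpha_1\ne\alpha_2$ and $\beta_1\ne\beta_2$.

If $\alpha_i=0$, then $F_i(0,+)\ge F_i(0,-)>0$, so $\beta_i\le1$. Symmetrically, $\beta_i=0$ implies $\alpha_i\le1$. Label the agents so that $\alpha_1<\alpha_2$, and suppose that $\beta_2<\beta_1$.

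- If $\alpha_1=0$, then $\beta_1\le1$, so $\beta_2=0$. The vertex $(-,-)$ suits both agents.
- If $\alpha_1=1$, then $\alpha_2=2$, so $\beta_2\ge1$ and $\beta_1=2$. The vertex $(+,+)$ suits both agents.

Both cases are impossible, so the zero of $F_1$ comes first on both paths. On the boundary of the square, $F$ therefore avoids the closed quadrant $\{y_1\le0\le y_2\}$. The complement of this quadrant is contractible and omits the origin, so the required extension exists.

Since $m\ge3$, no square equals its negative. Extend $F$ over one square of each antipodal pair, without a zero if the square has no symEF1 vertex and arbitrarily otherwise. Extend it over the opposite square by oddness. The resulting map on $P^{(2)}$ satisfies Definition 7. ∎
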